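# On the best constants for the stepsize and the neighborhood of the Mizuno–Todd–Ye algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The Mizuno–Todd–Ye method with one full corrector step is studied in the neighborhood of points whose δ-proximity to the central path is at most $\bar\alpha$. Potra showed that every $\bar\alpha<\alpha_c=(\sqrt{17}-1)^{1/2}\approx1.767$ may be used, and guaranteed a predictor stepsize of about $1.08/\sqrt n$ for large $n$. For linear programs and $\bar\alpha\le6/5$ we find the exact asymptotic worst case $\chi(\bar\alpha)/\sqrt n$ of the steps after the first, over all starting points interior to the neighborhood. We have $\chi(6/5)>1.6$, and the same constant enters an iteration bound for monotone linear complementarity problems. Examples show that no radius below $\alpha_c$ gives the constant $1.634$. For every radius above $\alpha_c$ the first corrector can leave the neighborhood, even from a start on the central path. For corrector-invariant neighborhoods of any shape, defined through the scaled complementarity products, the stepsize constant after a corrector is asymptotically below $1.661$ and the radius is asymptotically below $1.789$.

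*Keywords:* Linear programming; Interior-point algorithm; Predictor–corrector; Worst-case example

## 1. Introduction

The predictor–corrector method of Mizuno, Todd and Ye (MTY) [7] follows the central path by alternating two Newton steps. The predictor moves along the affine-scaling direction until it meets the boundary of a neighborhood of the path. The corrector then takes one full centering step. For linear programming (LP) and the $l_2$-neighborhood of radius $1/2$, the stepsize guaranteed in [7] is about $0.59/\sqrt n$, which gives $O(\sqrt nL)$-iteration complexity. The method was extended to monotone linear complementarity problems in [6,12].

Potra [8] analyzed it in the neighborhoods $\mathcal D(\bar\alpha)$ defined by the proximity measure δ of [5] (see also [9]). He proved that one corrector suffices whenever
$$\bar\alpha<\alpha_c:=\sqrt{\sqrt{17}-1}\approx1.767 .$$
For $\bar\alpha=5/6$ he obtained a stepsize of at least $\chi_n/\sqrt n$, with $\lim\chi_n\approx1.081$. Illés and Nagy [4] carried this approach over to sufficient matrices. We know of no larger guaranteed constant for the method.

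How far can the numbers $1.767$ and $1.081$ be increased? We will show that the first cannot be increased at all, while the second can be increased by about one half and no more. For $0<\bar\alpha<\alpha_c$ define $H\in(0,1)$ and $\chi(\bar\alpha)$ by
$$\frac{H^2}{1-H}=\bar\alpha^2-\frac{2\bar\alpha^4}{16-\bar\alpha^4},\qquad \chi(\bar\alpha)=2\sqrt H. \tag{1.1}$$
For LP and $\bar\alpha\le6/5$, the worst case of the stepsizes after the first is asymptotically equal to $\chi(\bar\alpha)/\sqrt n$ (Theorems 4.1 and 5.3). Here
$$\chi(5/6)=1.469\ldots,\qquad\chi(6/5)=1.600\ldots.$$
In the same range, the corresponding iteration bound holds for all monotone problems (Theorem 4.2). Our examples cover every $\bar\alpha<\alpha_c$, so the best constant over all these radii lies between $1.600$ and $1.634$. For $\bar\alpha>\alpha_c$ we construct linear programs on which the algorithm, started on the central path, is outside its neighborhood after one iteration (Theorem 5.4).

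The improvement needs a different kind of estimate. The analyses in [7,8] show that the corrector enters an inner neighborhood, and then bound the predictor from an arbitrary point of that neighborhood. We prove that such an argument cannot give a constant above $\sqrt5-1\approx1.236$, whatever conditions on the scaled complementarity products define the two neighborhoods (Theorem 6.1).

We use instead the fact that, for LP, a corrector direction and the next predictor direction are orthogonal in the scaling at their common point. This limits the extent to which their errors can fall on the same coordinate. For the original MTY neighborhood the same idea gives the constant $(7/2)^{1/4}\approx1.368$.

The closest work in spirit concerns worst cases of the primal Newton method for self-concordant functions [1,3]. Hildebrand [3] uses an exact one-step bound to tune a short-step method, and Rubbens et al. [10] study the loss incurred by iterating a tight one-step bound. As in performance estimation [11], our examples prescribe the iterates first and then fit a problem to them. They concern individual steps. We do not determine the worst average stepsize over a long run, a question closer to the lower bounds of [2].

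*Conventions:* Products, quotients, roots and inequalities of vectors are componentwise. The vector of ones is $e$, the unit vectors are $e_i$, and $\|\cdot\|$ is the Euclidean norm. We put $t_\pm=\max\{\pm t,0\}$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$, and to the Euclidean norm in the case of vectors. Implied constants depend at most on $\bar\alpha$.

## 2. The predictor–corrector method

The horizontal linear complementarity problem (HLCP) asks for $z=(x,s)\in\mathbb R^{2n}$ such that
$$xs=0,\qquad Qx+Rs=b,\qquad x,s\ge0,$$
where $Q,R\in\mathbb R^{n\times n}$. We assume $n\ge2$. A *direction* is a pair $w=(u,v)$ with $Qu+Rv=0$. Throughout, the problem is *monotone*: $u^Tv\ge0$ for all directions. It is *skew-symmetric* if equality always holds.

We call the problem an *LP* if its directions form $\mathcal L\times\mathcal L^\perp$ for a subspace $\mathcal L\subset\mathbb R^n$. Any $\mathcal L$ and any $z=(x,s)>0$ determine an LP for which $z$ is strictly feasible. It consists of the optimality conditions of $\min\{s^Tx':x'\in x+\mathcal L,\ x'\ge0\}$.

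To a strictly feasible $z$ and a number $\tau>0$ we associate the *product vector* $p=xs/\tau$. Put
$$\psi(t)=t+\frac1t-2,\qquad \Psi(p)=\sum_i\psi(p_i),\qquad\delta(z,\tau)=\sqrt{\Psi(p)}.$$
The neighborhood $\mathcal D(\bar\alpha)$ consists of the strictly feasible pairs $(z,\tau)$ with $\delta(z,\tau)\le\bar\alpha$.

**Algorithm 1.** Choose a strictly feasible $z^0$ with $\delta(z^0,\tau_0)<\bar\alpha$, where $\tau_0=(x^0)^Ts^0/n$. For $k=0,1,\ldots$:

- (*Predictor*) Find the direction $w$ with $s^ku+x^kv=-x^ks^k$. Let $\theta_k$ be the largest number in $[0,1]$ such that $(z^k+\theta w,(1-\theta)\tau_k)\in\mathcal D(\bar\alpha)$ for $0\le\theta<\theta_k$. Set $\bar z=z^k+\theta_kw$ and $\tau_{k+1}=(1-\theta_k)\tau_k$. If $\theta_k=1$, stop with the solution $\bar z$.
- (*Corrector*) Find the direction $\bar w$ with $\bar s\bar u+\bar x\bar v=\tau_{k+1}e-\bar x\bar s$. Set $z^{k+1}=\bar z+\bar w$.

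This is the algorithm of [8]. The inner radius α used there restricts only the starting point, and it may be taken arbitrarily close to $\bar\alpha$.

We will use the convex functions
$$G(t)=\psi(1-t)=\frac{t^2}{1-t},\qquad A(t)=G(t)+G(-t)=\frac{2t^2}{1-t^2},$$
defined for $t<1$ and $|t|<1$ respectively. Unless stated otherwise, $r=\bar\alpha^2/4$. Then (1.1) reads
$$G(H)+A(r)=4r, \tag{2.1}$$
and $\alpha_c^2/4$ is the only root of $A(r)=4r$ in $(0,1)$.

## 3. Some technical results

We begin with the usual scaling. The *scaled components* of $w=(u,v)$ at $(z,\tau)$ are
$$\rho(w)=\frac{su+xv}{2\sqrt{\tau xs}},\qquad\eta(w)=\frac{su-xv}{2\sqrt{\tau xs}}.$$
They satisfy $uv/\tau=\rho(w)^2-\eta(w)^2$.

**Lemma 3.1.** *The map $w\mapsto\rho(w)$ is a bijection from the directions onto $\mathbb R^n$. On directions, $\eta(w)=T\rho(w)$ for a matrix $T=T(z)$ with $\|T\|\le1$. In the skew-symmetric case $T$ is orthogonal.*

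**Proof.** Monotonicity says that $\|\eta(w)\|\le\|\rho(w)\|$, with equality in the skew-symmetric case. In particular the map is injective. The directions form a space of dimension at least $n$, so it is also surjective. □

The predictor direction has $\rho(w)=-\sqrt p/2$. Hence the product vector after a predictor step of size θ is
$$p[h]=\Big(1+\frac hn\Big)p-h\zeta^2,\qquad\text{where}\quad h=\frac{n\theta^2}{4(1-\theta)},\quad\zeta=\frac{T\sqrt p}{\sqrt n}. \tag{3.1}$$
The point remains strictly feasible as long as $p[h]>0$, and $\Psi(p[h])$ is convex in $h$.

For the rest of this section we consider one corrector step $z^+=z+w$ from a pair $(z,\tau)$ with $\Psi(p)\le4r<4$. Let $\rho,\eta$ be the scaled components of $w$ at $z$, and let $\hat\rho,\hat\eta$ be those at $z^+$. Let π be the product vector of $(z^+,\tau)$, and put
$$q=\frac{uv}\tau,\qquad\sigma=e^Tq\ge0,\qquad P=\sum_i(q_i)_+,\qquad c=\sqrt{e+\rho^2}.$$
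The corrector equation gives $\rho=(e-p)/(2\sqrt p)$, and therefore $\sqrt p=c-\rho$.

We will repeatedly use an elementary fact. A convex function $\Gamma\ge0$ with $\Gamma(0)=0$ is monotone on each side of $0$, and $\sum\Gamma(t_i)\le\Gamma(\sum t_i)$ for numbers $t_i$ of one sign. The estimate of $\Psi(\pi)$ in the next lemma is known [8,9].

**Lemma 3.2.** *We have $z^+>0$, $\pi=e+q=c^2-\eta^2$, and*
$$\|\eta\|^2\le\|\rho\|^2\le r,\qquad\sum_i(q_i)_-\le P\le r,\qquad\Psi(\pi)\le A(r). \tag{3.2}$$
*Moreover,*
$$\hat\rho^2-\hat\eta^2=q,\qquad\hat\eta=\eta\sqrt{p/\pi},\qquad\hat\rho^T\sqrt\pi=\frac{n-e^Tp}2+\sigma. \tag{3.3}$$

**Proof.** Since $\|\rho\|^2=\Psi(p)/4$, the first part of (3.2) follows from Lemma 3.1. We have
$$x^+=\sqrt{\tau x/s}\,(c+\eta),\qquad s^+=\sqrt{\tau s/x}\,(c-\eta).$$
These vectors are positive because $|\eta_i|<1\le c_i$, and their product gives the formula for π. The bounds involving $P$ follow from $q\le\rho^2$ and $\sigma\ge0$. They imply $\sum G(-q_i)\le G(r)+G(-r)$. Finally, (3.3) follows from
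$$s^+u-x^+v=su-xv,\qquad s^+u+x^+v=\tau(e-p+2q).\qquad\square$$

In the skew-symmetric case with $e^Tp=n$, the last identity in (3.3) says that $\hat\rho\perp\sqrt\pi$. This is the orthogonality mentioned in the introduction. To exploit it, let $f$ be any unit vector orthogonal to $\hat\rho$, and put $\xi=T(z^+)f$.

**Lemma 3.3.** (i) *For every $i$, $\ \hat\eta_i^2\le(1-\xi_i^2)\|\hat\rho\|^2$.*

(ii) *Let $r\le h<1$ and $d=h\xi^2-q$. Then $\sum(d_i)_+\le h+P$ and $\sum(d_i)_-\le P$. If $d_i\le h$ for all $i$, then every convex $\Gamma\ge0$ on $(-\infty,1)$ with $\Gamma(0)=0$ satisfies*
$$\sum_i\Gamma(d_i)\le\Gamma(h)+\Gamma(r)+\Gamma(-r).$$

**Proof.** Part (i) is trivial if $\hat\rho=0$. Otherwise it is Bessel's inequality for the orthonormal vectors $f$, $\hat\rho/\|\hat\rho\|$ and the $i$th row of $T(z^+)$, whose norm is at most one.

The two sums in (ii) are bounded by means of (3.2) and $\|\xi\|\le1$. If all $d_i\le h$, the vector $d_+$ is weakly majorized by $(h,r,0,\ldots,0)$. So the positive entries contribute at most $\Gamma(h)+\Gamma(r)$. The negative entries contribute at most $\Gamma(-r)$. □

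The next proposition is our main estimate. For larger radii an entry of $d$ can slightly exceed $H$. We show that in this event $P$ is far enough below $r$ to compensate.

**Proposition 3.4.** *If $0<r\le0.36$ and $H$ is given by (2.1), then $\pi-H\xi^2>0$ and $\Psi(\pi-H\xi^2)\le4r$.*

**Proof.** The function $H(r)=G^{-1}(4r-A(r))$ is increasing and concave on $[0,0.36]$. It satisfies $H(0)=0$, $H(1/6)=8/15$ and $0.64<H(0.36)<0.641$. Hence $r\le H<0.641$, and
$$H\ge3.2r\ \text{ if } r\le\tfrac16,\qquad H\ge H_0:=0.424+0.6r\ \text{ if } r\ge\tfrac16. \tag{3.4}$$

Put $d=H\xi^2-q$, so that $\pi-H\xi^2=e-d$. If all $d_i\le H$, the result follows from Lemma 3.3(ii) with $\Gamma=G$. We may therefore assume that $d_1=H+\varepsilon$ with $\varepsilon>0$. Define
$$t=-q_1,\qquad Y=r-t,\qquad\kappa=r-P,\qquad E=\|\hat\rho\|^2-\hat\eta_1^2=\sigma+\sum_{i>1}\eta_i^2\frac{p_i}{\pi_i}.$$

*Step 1: a lower bound for $E$.* We have $t=\varepsilon+H(1-\xi_1^2)>0$ and $\hat\eta_1^2\ge t$. Lemma 3.3(i) gives $t-\varepsilon\ge Ht/(t+E)>0$. With $\omega=\varepsilon/(t-\varepsilon)$ this becomes
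$$E\ge H-t+H\omega. \tag{3.5}$$
We also note that
$$t\omega\ge\varepsilon,\qquad \lambda t+\lambda'\omega\ge \lambda\varepsilon+2\sqrt{\lambda\lambda'\varepsilon}\quad(\lambda,\lambda'>0). \tag{3.6}$$

*Step 2: two upper bounds for $E$.* Since
$$\sigma+\sum_{i>1}\eta_i^2=\sum_{i>1}\rho_i^2-t\le Y,$$
we have
$$\frac{p_i}{\pi_i}\le\frac{(c_i+|\rho_i|)^2}{c_i^2-Y}\qquad(i>1). \tag{3.7}$$
As a function of $y=\rho_i^2$, the right side has logarithmic derivative $1/\sqrt{y(1+y)}-1/(1+y-Y)$. This is positive because $Y<1/2$. Using $y\le r$ and $(\sqrt{1.36}+0.6)^2<3.12$, we obtain
$$(1+t)E\le3.12\,(r-t). \tag{3.8}$$

The right side of (3.7) is also at most $(1+|\rho_i|/c_i)^2/(1-Y)$. Here the numerator is at most $1+2.21|\rho_i|$, because
$$\frac2{c_i}+\frac{|\rho_i|}{c_i^2}\le1+\frac{1+|\rho_i|}{1+\rho_i^2}\le\frac{3+\sqrt2}2<2.21 .$$
We have $\sum\min\{\rho_i^2,\eta_i^2\}=\|\rho\|^2-P\le\kappa$ and $\max\{\rho_i^2,\eta_i^2\}\le r$. The Cauchy–Schwarz inequality then gives $\sum_{i>1}\eta_i^2|\rho_i|\le\sqrt{rY\kappa}$. Hence
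$$(1-Y)E\le Y+2.21\sqrt{rY\kappa}. \tag{3.9}$$

*Step 3: $r>1/6$ and $\varepsilon<0.21r^2$.* By (3.5) and (3.8), $H<E+t\le3.12r$. So $r>1/6$ by (3.4), and $H-t\ge H_0-r\ge0.28$. Substituting (3.5) in (3.8) and using (3.6), we get
$$3.12r\ge H+(2.12+H-t)t+H\omega+Ht\omega\ge H+(2.4+H)\varepsilon+2\sqrt{2.4H\varepsilon}.$$
Since $0.5\le H_0\le0.64$, we have $\sqrt H\ge1.25H_0$. If $\varepsilon\ge0.21r^2$, it follows that
$$3.12r\ge H_0(1+1.77r)+0.609r^2,$$
and so $0.424-1.77r+1.67r^2\le0$. This is impossible, since the polynomial decreases on $[0,0.36]$ and exceeds $0.003$ at $0.36$.

*Step 4: $\varepsilon\le\frac43r^2\kappa$.* Put $\Delta=0.36-r\in[0,0.2]$. Then $H\ge0.64-0.6\Delta\ge0.52$, so $(1-r)H\ge0.4096$ and $H+r\ge1-1.6\Delta$. Substituting (3.5) in (3.9), and using $1.6t<1$, we get
$$\begin{aligned}2.21\sqrt{rY\kappa}&\ge(1-r)H-r+(H+r)t-t^2+(1-r+t)H\omega\\&\ge0.0496+t-t^2+(0.4096+0.52t)\omega .\end{aligned}$$
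Now $\sqrt{rY}\le r-t/2\le r(1-1.38t)$. We divide by $1-1.38t$ and apply (3.6):
$$\begin{aligned}2.21\,r\sqrt\kappa&\ge0.0496+t+(0.4096+1.08t)\omega\\&\ge0.0496+2.08\varepsilon+1.28\sqrt\varepsilon\ \ge\ 1.92\sqrt\varepsilon .\end{aligned}$$
The claim follows from $(2.21/1.92)^2<4/3$.

*Step 5: conclusion.* Put $\kappa'=\min\{\kappa,0.16\}$. Steps 3 and 4 give $\varepsilon\le\frac43r^2\kappa'$ and $\varepsilon<0.0273$. Therefore
$$G(H+\varepsilon)-G(H)=\varepsilon\Big(\frac1{(1-H)(1-H-\varepsilon)}-1\Big)\le7.4\,\varepsilon\le9.88\,r^2\kappa'.$$
On the other hand,
$$A(r)-A(P)\ge A(r)-A(r-\kappa')\ge\frac{2\kappa'(2r-0.16)}{1-r^2}\ge9.88\,r^2\kappa'.$$
The last step uses $4.94\,r^2(1-r^2)\le2r-0.16$ on $[1/6,0.36]$. This holds at both endpoints, and the left side is convex on the interval.

By Lemma 3.3(ii), the positive parts and the negative parts of $d_2,\ldots,d_n$ each sum to at most $P$. Thus $d<e$ and
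$$\Psi(e-d)\le G(H+\varepsilon)+A(P)\le G(H)+A(r)=4r.\qquad\square$$

## 4. Lower bounds for the stepsize

In this section we write $\chi=\chi(\bar\alpha)$. In the skew-symmetric case, which includes LP, we obtain a bound for every dimension.

**Theorem 4.1.** *If the HLCP is skew-symmetric and $0<\bar\alpha\le6/5$, then Algorithm 1 satisfies*
$$\theta_k^2\ge\frac{\chi^2}n(1-\theta_k),\qquad\text{and hence}\qquad\theta_k\ge\frac{\chi}{\sqrt n+\chi},\qquad k\ge1.$$

**Proof.** Both steps of the algorithm preserve the relation $e^Tp=n$. We apply Section 3 to the corrector that produces $z^k$. By (3.3) we may take $f=\sqrt\pi/\sqrt n$. Then ξ is the unit vector ζ of (3.1). Since $\Psi(\pi)\le A(r)<4r$, Proposition 3.4 and convexity give
$$\Psi(\pi-h\zeta^2)<4r\qquad(0\le h<H). \tag{4.1}$$

Suppose that the predictor stops at some $h<H$. Then $y=\pi[h]$ satisfies $\Psi(y)=4r$ and $e^Ty=n$, so $y^T\psi'(y)=-4r$. Also $y_i\le(1+r)(1+h/n)$, whence
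$$\psi'(y_i)=1-y_i^{-2}\le2\ln y_i\le2r+h.$$
From $G(h)<4r$ we have $h^2\le4r(1-h)$. It follows that
$$\Big(1+\frac hn\Big)\pi^T\psi'(y)=(y+h\zeta^2)^T\psi'(y)\le-4r+2rh+h^2\le0 .$$
By convexity,
$$\Psi(\pi-h\zeta^2)\ge\Psi(y)-\frac hn\,\pi^T\psi'(y)\ge4r,$$
which contradicts (4.1). This proves the first inequality. The second follows from $\sqrt{1-\theta_k}\ge1-\theta_k$. □

For a general monotone problem, $e^Tp$ can move away from $n$ during a long predictor step, and the orthogonality is lost. Such a step, however, makes enough progress for two iterations.

**Theorem 4.2.** *Let $0<\bar\alpha\le6/5$. There is a constant $C=C(\bar\alpha)$ such that, with $\chi_n=\chi-C/\sqrt n$, for every monotone HLCP and every $k\ge1$,*
$$\theta_k\ge\frac{\chi_n}{\sqrt n}\qquad\text{or}\qquad\theta_{k-1}>\frac4{\sqrt n}.$$
*Consequently $\tau_{k+1}\le\tau_0\exp(-k\chi_n/\sqrt n)$.*

**Proof.** By increasing $C$ we may assume that $n$ is large. Suppose that $\theta_{k-1}\le4/\sqrt n$, and apply Section 3 to the corrector that produces $z^k$.

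The entries of the product vector at $z^{k-1}$ have a sum in $[n,n+r]$. The predictor from that point has $h=O(1)$. So (3.1) gives $e^Tp=n+O(1)$, and (3.3) gives $\hat\rho^T\sqrt\pi=O(1)$.

The predicted point has $\Psi(p)=4r$, so $\sigma+\|\eta\|^2=r$. The ratios $p_i/\pi_i$ are bounded away from zero, and therefore so is $\|\hat\rho\|^2=\sigma+\|\hat\eta\|^2$. As $\|\sqrt\pi\|^2=n+\sigma$, there is a unit vector $f\perp\hat\rho$ with $\sqrt\pi/\sqrt n=f+O(n^{-1/2})$. It follows that
$$\pi[H]=\pi-H\xi^2+O(n^{-1/2}).$$

Within a small fixed distance of the set $\{\Psi\le4r\}$, the gradient of Ψ is bounded independently of $n$. Proposition 3.4 therefore gives $\Psi(\pi[H])\le4r+O(n^{-1/2})$. Since $\Psi(\pi[0])\le A(r)<4r$, convexity shows that the predictor reaches $h=H-O(n^{-1/2})$. This proves the alternative.

Since $\chi<2$, each step shorter than $\chi_n/\sqrt n$, except the first step, is preceded by a step longer than $2\chi_n/\sqrt n$. Thus $\theta_0+\cdots+\theta_k\ge k\chi_n/\sqrt n$, and the bound on $\tau_{k+1}$ follows. □

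## 5. Worst-case examples

The next lemma allows us to prescribe two directions of an LP.

**Lemma 5.1.** *Let $z>0$, $\tau>0$, and let $w=(u,v)$ satisfy $u^Tv=0$. Let Π be the orthogonal projector onto the orthogonal complement of the vectors*
$$U=u\sqrt{s/(\tau x)},\qquad V=v\sqrt{x/(\tau s)}.$$
*Suppose that $a,a'\in\mathbb R^n$ satisfy $\Pi a'=a'$ and $\|a'\|=\|\Pi a\|$. Then there is an LP for which $z$ is strictly feasible, $w$ is a direction, and*
$$\|T(z)a-a'\|=\|a-\Pi a\|.$$

**Proof.** Let $\mathcal M=\operatorname{span}\{U,\Pi a+a'\}$, and take the LP determined by $z$ and $\mathcal L=\{\sqrt{x/s}\,y:y\in\mathcal M\}$. The matrix $T(z)$ equals $I$ on $\mathcal M$ and $-I$ on $\mathcal M^\perp$. Both $V$ and $\Pi a-a'$ lie in $\mathcal M^\perp$. Hence $w$ is a direction and $T(z)\Pi a=a'$. The result follows because $T(z)$ is orthogonal. □

We now concentrate the negative error of the corrector on one coordinate, and that of the following predictor on another.

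**Lemma 5.2.** *Let $n$ be large, and let $p>0$ satisfy $e^Tp=n$. Put $\rho=(e-p)/(2\sqrt p)$, and assume $\|\rho\|^2\le0.9$. Let $j\ne l$ be indices with $\rho_j^2,\rho_l^2\le2\|\rho\|^2/n$. Then there is an LP for which $z=(\sqrt p,\sqrt p)$ is strictly feasible and, with $\tau=1$:*

(i) *the corrector leads from $z$ to a point $z^+$ with product vector $\pi=e+\rho^2-\|\rho\|^2e_j$;*

(ii) *at both $z$ and $z^+$ we have $\zeta=e_l+O(n^{-1/2})$.*

*In particular,*
$$\pi[h]=e+\rho^2-\|\rho\|^2e_j-he_l+O(n^{-1/2})\qquad(0\le h\le1). \tag{5.1}$$
*The implied constants are absolute.*

**Proof.** Let $w=(\rho+\|\rho\|e_j,\ \rho-\|\rho\|e_j)$. Then $u^Tv=0$ and $su+xv=e-p$. So (i) holds in every LP for which $z$ is feasible and $w$ is a direction.

Put $a=\sqrt p/\sqrt n$. If $\rho=0$, then $\Pi=I$. Otherwise the kernel of Π is spanned by the unit vectors $\rho/\|\rho\|$ and $e_j$, whose inner product is $O(n^{-1/2})$. Their inner products with $a$ and with $e_l$ are also $O(n^{-1/2})$, because $\rho^T\sqrt p=0$. In both cases
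$$a-\Pi a=O(n^{-1/2}),\qquad e_l-\Pi e_l=O(n^{-1/2}).$$
Lemma 5.1 with $a'=\|\Pi a\|\,\Pi e_l/\|\Pi e_l\|$ gives an LP satisfying (ii) at $z$.

Let $w'$ be the direction whose scaled components at $z$ are $a$ and $T(z)a$. Since $x_i^+=s_i^+$ for $i\ne j$, its scaled components at $z^+$ differ from these only in coordinate $j$. In that coordinate they are $O(n^{-1/2})$ at both points, because $x_j^+$ and $s_j^+$ equal $\sqrt{1+\rho_j^2}\pm\|\rho\|$ and so lie in a fixed compact subset of $(0,\infty)$. Hence $T(z^+)a=e_l+O(n^{-1/2})$. Finally $\sqrt\pi-\sqrt p=O(1)$, which gives (ii) at $z^+$. Formula (5.1) follows from (3.1). □

Let $\Theta_n(\bar\alpha)$ be the infimum of $\theta_k$ over all LPs of dimension $n$, all starting points allowed in Algorithm 1, and all $k\ge1$.

**Theorem 5.3.** *For $0<\bar\alpha<\alpha_c$,*
$$\limsup_{n\to\infty}\sqrt n\,\Theta_n(\bar\alpha)\le\chi(\bar\alpha)<1.634 .$$
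*For $0<\bar\alpha\le6/5$ the limit exists and equals $\chi(\bar\alpha)$.*

**Proof.** For large $n$ take
$$p=\big(p_1,\ 1,\ 1-\bar\alpha/\sqrt n,\ p_4,\ldots,p_4\big).$$
Here $p_4=1+O(1/n)$ is determined by $e^Tp=n$, and $p_1\in(0,1)$ is chosen by continuity so that $\Psi(p)=4r$. Then $\|\rho\|^2=r<0.9$, $\rho=\sqrt r\,e_1+o(1)$, $\rho_2=0$ and $\rho_3^2=r/(np_3)$.

Apply Lemma 5.2 with $j=2$ and $l=3$, and fix $h_1\in(H,1)$. By (5.1), for large $n$,
$$\Psi(\pi[h_1])=A(r)+G(h_1)+o(1)>4r. \tag{5.2}$$
At $z$ itself, (3.1) and Lemma 5.2(ii) give
$$\frac d{dh}\Psi(p[h])\Big|_{h=0}=-\frac{4r}n-\sum_i\psi'(p_i)\zeta_i^2=\frac{2\bar\alpha}{\sqrt n}+O(1/n)>0. \tag{5.3}$$

Fix such an $n$, and start the algorithm at $z^0=z+\varepsilon w$, where $w$ is the corrector direction at $z$. Then $\tau_0=1$, and the product vector is $p+\varepsilon(e-p)+\varepsilon^2uv$. Thus $\delta(z^0,\tau_0)<\bar\alpha$ for small $\varepsilon>0$.

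By (5.3), every sufficiently short positive predictor step from $z$ gives $\Psi>4r$. By continuity, $\theta_0\to0$ as $\varepsilon\downarrow0$, and hence $(z^1,\tau_1)\to(z^+,1)$. For small ε, (5.2) now shows that the next predictor stops before $h_1$. So $\theta_1\le2\sqrt{h_1/n}$. Letting $h_1\downarrow H$ proves the first inequality.

The concave function $4r-A(r)$ is largest at the root $r=0.5248\ldots$ of $r=(1-r^2)^2$. Its value there is less than $1.3391$, which is less than $G(1.634^2/4)$. This proves the second inequality. The last assertion follows from Theorem 4.1. □

These examples start near the boundary of the neighborhood. For a start on the central path, Theorem 4.1 also covers $k=0$, since a central point is the result of a zero corrector. Lemma 5.1 with $w=0$ lets us take $\zeta=e_1$ there. So even for central starts, a constant valid for all $k\ge0$ cannot exceed $2\sqrt{G^{-1}(4r)}$. For $\bar\alpha=5/6$ this is $1.490\ldots$, against our guarantee of $1.469\ldots$.

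We turn to the radius. Lemma 5.2(i) shows that the estimate $\Psi(\pi)\le A(r)$ is asymptotically attained. The algorithm itself can reach such a position in a single step from the central path.

**Theorem 5.4.** *Let $\bar\alpha>\alpha_c$. For all large $n$ there is an LP, and a starting point on its central path, for which $(z^1,\tau_1)\notin\mathcal D(\bar\alpha)$.*

**Proof.** Let $z^0=(e,e)$, $u=-e/2+y$ and $v=-e/2-y$, where
$$y_1=\frac{\sqrt5}2,\qquad y_i=(-1)^i\sqrt{\frac14-\frac1{n-1}}\quad(i\ge2).$$
Then $u+v=-e$ and $uv=(-1,\frac1{n-1},\ldots,\frac1{n-1})$, so $u^Tv=0$.

In every LP for which $z^0$ is feasible and $w=(u,v)$ is a direction, $w$ is the first predictor direction. The predicted pair $(\bar z,\tau_1)$ is the same for all these LPs. Its product vector is $p=e+\varphi uv$, where $\varphi=\theta_0^2/(1-\theta_0)$ tends to $G^{-1}(4r)\in(0,1)$. Hence
$$\rho=\frac{e-p}{2\sqrt p}=\sqrt r\,e_1+o(1).$$

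The number $\tau_1$ and the entries of $\bar z$ stay in a compact subset of $(0,\infty)$. So the orthogonal vectors $U,V$ of Lemma 5.1, formed at $(\bar z,\tau_1)$, have bounded entries. Their norms are of order $\sqrt n$, because $u_i\to-1$ for odd $i\ge3$ and $v_i\to-1$ for even $i$. Therefore $\Pi e_1=e_1+o(1)$ and $\Pi e_2=e_2+o(1)$.

Apply Lemma 5.1 at $(\bar z,\tau_1)$ with $a=\rho$ and $a'=\|\Pi\rho\|\,\Pi e_2/\|\Pi e_2\|$. In the resulting LP the point $z^0=\bar z-\theta_0w$ is feasible and central. The first corrector has $\eta=\sqrt r\,e_2+o(1)$, so
$$\frac{x^1s^1}{\tau_1}=e+re_1-re_2+o(1).$$
If $(z^1,\tau_1)$ belonged to $\mathcal D(\bar\alpha)$ for infinitely many $n$, we would have $r<1$ and $A(r)\le4r$. This contradicts $\bar\alpha>\alpha_c$. □

## 6. Neighborhoods of arbitrary shape

One may hope to do better with another proximity measure. Let $\mathcal W_n$ be any nonempty subset of $\{p>0:e^Tp=n\}$. In Algorithm 1, replace the condition $\delta\le\bar\alpha$ by $p\in\mathcal W_n$.

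We call $\mathcal W_n$ *invariant* if, in every LP, the corrector maps this neighborhood into itself. In that case let $\mathcal W_n^+$ be the set of all product vectors that the corrector can produce from the neighborhood. We define two infima of the predictor stepsize, both taken over all LPs of dimension $n$:

- $\Theta(\mathcal W_n)$ is the infimum over the points obtained by a corrector from the neighborhood.
- $\Theta^0(\mathcal W_n)$ is the infimum over all strictly feasible pairs with $p\in\mathcal W_n^+$.

Any inner neighborhood defined by the product vector must contain $\mathcal W_n^+$. So a stepsize bound that holds throughout such an inner neighborhood, as in [7,8], is at most $\Theta^0(\mathcal W_n)$.

**Theorem 6.1.** *For any sequence of invariant sets $\mathcal W_n$:*

(i) *$\sqrt{\Psi(p)}\le\frac4{\sqrt5}\sqrt{\frac n{n-1}}$ for all $p\in\mathcal W_n$, where $4/\sqrt5<1.789$;*

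(ii) *$\limsup\sqrt n\,\Theta(\mathcal W_n)<1.661$;*

(iii) *$\limsup\sqrt n\,\Theta^0(\mathcal W_n)\le\sqrt5-1$.*

**Proof.** (i) For $p\in\mathcal W_n$ put $\rho=(e-p)/(2\sqrt p)$, choose $j$ with $\rho_j^2$ minimal, and let $t(p)=\|\rho\|^2-\rho_j^2$. Note that $t(p)\ge\psi(p_i)/4$ for every $i$.

Take $z$ and $w=(u,v)$ as in the proof of Lemma 5.2, and $\mathcal L=\operatorname{span}\{u\}$. In this LP the corrector gives $\pi_j=1-t(p)$. Invariance implies $t(p)<1$ and
$$G(t(p))\le4t(\pi)\le4t^*,\qquad\text{where }t^*=\sup_{\mathcal W_n}t .$$
Hence $t^*<1$ and $G(t^*)\le4t^*$, that is, $t^*\le4/5$. The claim follows from $\Psi(p)/4=\|\rho\|^2\le nt(p)/(n-1)$.

For (ii) and (iii) we use the inequality
$$4t-G(t)=6-5(1-t)-\frac1{1-t}\le(\sqrt5-1)^2\qquad(t<1). \tag{6.1}$$
Suppose that the upper limit in question exceeds $2\sqrt h$, where $0<h<1$. Pass to a subsequence along which the corresponding infimum exceeds $2\sqrt{h/n}$ and $\sup_{\mathcal W_n}\Psi$ converges. Denote the limit by $4r$. By (i), $r\le4/5$. Choose $p\in\mathcal W_n$ with $\Psi(p)\to4r$. Apply Lemma 5.2, taking for $j,l$ the indices of the two smallest numbers $\rho_i^2$.

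(ii) The vector $\pi[h]$ lies in $\mathcal W_n$. By (5.1), its entries $j$ and $l$ tend to $1-r$ and $1-h$. Hence $G(r)+G(h)\le4r$, and (6.1) gives $G(h)\le(\sqrt5-1)^2$. The claim follows because $(\sqrt5-1)^2<G(1.661^2/4)$.

(iii) We have $\pi\in\mathcal W_n^+$. By Lemma 5.1 with $w=0$, there is another LP in which $(\sqrt\pi,\sqrt\pi)$ is feasible and has $\zeta=e_j$. In this LP, $\pi[h]$ lies in $\mathcal W_n$ and its $j$th entry tends to $1-r-h$. Hence $r+h<1$ and $G(r+h)\le4r$. By (6.1),
$$4h\le4(r+h)-G(r+h)\le(\sqrt5-1)^2.\qquad\square$$

Thus, for large $n$, a change of shape gains less than 1.3% on Potra's radius, and less than 4% on the stepsize constant $\chi(6/5)$. We finish with the exact constant for the neighborhood of [7].

**Proposition 6.2.** *The sets $\mathcal W_n=\{p:\|p-e\|\le1/2,\ e^Tp=n\}$ are invariant, and*
$$\lim_{n\to\infty}\sqrt n\,\Theta(\mathcal W_n)=(7/2)^{1/4}.$$

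**Proof.** On $\mathcal W_n$ we have $1/2\le p_i\le3/2$, so $\|\rho\|^2\le1/8$. We apply Lemmas 3.2 and 3.3 with $r=1/8$. By (3.2), $\|\pi-e\|^2\le2r^2=1/32$, which proves invariance.

Put $h_0=\sqrt{7/32}$. Since $\pi_i\ge7/8$, (3.3) gives $\|\hat\rho\|^2=\|\hat\eta\|^2\le3/14<h_0$. As in Theorem 4.1 we may take $\xi=\zeta$. By Lemma 3.3(i),
$$h_0\zeta_i^2-q_i\le h_0\zeta_i^2+\hat\eta_i^2\le h_0 .$$
Lemma 3.3(ii) with $\Gamma(t)=t^2$ now gives
$$\|\pi-h_0\zeta^2-e\|^2\le h_0^2+2r^2=\tfrac14 .$$
Thus $\|\pi[h_0]-e\|\le1/2+O(n^{-1/2})$. By convexity the predictor reaches $h=h_0-O(n^{-1/2})$.

Conversely, take $p=(p_1,p_2,\ldots,p_2)\in\mathcal W_n$ with $p_1\to1/2$. Then $\rho=\sqrt r\,e_1+o(1)$. In the LP of Lemma 5.2 we have $\|\pi[h]-e\|^2\to2r^2+h^2$, which exceeds $1/4$ for $h_0<h\le1$. The limit is therefore $2\sqrt{h_0}=(7/2)^{1/4}$. □
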